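# On the Optimal Map for Map-Aware Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy bounds for map-aware localization are usually evaluated one map at a time. This paper determines the least mean square error over all planar maps that leave a given fraction $\rho$ of a large floor free. The prior is uniform on the free region, the noise is isotropic Gaussian with variance $\sigma^2$, and $\rho$ is below an absolute constant, which is not evaluated. It is shown that: a) in the large-floor limit, the minimum is attained exactly by a triangular lattice of congruent, nearly circular rooms; b) no other periodic map is optimal, and nearly optimal maps resemble this one locally on most of their area; c) the minimum is $\frac{2\sqrt3}{\pi}\rho\sigma^2\left[\ln\frac1\rho+\frac12\ln\left(3\pi^3\ln\frac1\rho\right)+1+o(1)\right]$ as $\rho\to0$, and is given by an explicit formula up to a relative error that is a power of $\rho$. For the same class of maps, the maximum entropy bound gives $2\rho\sigma^2$.

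## I. Introduction

A localization system that knows where the agent cannot be is able to estimate its position more accurately. Montorsi, Mazuelas, Vitetta and Win [1] modelled this knowledge as a uniform prior on a planar region. They derived Bayesian Cramér–Rao, extended Ziv–Zakai (EZZB) and Weiss–Weinstein bounds for it, and concluded that accuracy depends on the area of the map and on its obstructions in a complicated way. They also minimized their Cramér–Rao expression over rectangles of given area, obtaining the square when prior information dominates.

This raises the question of how far a bound based on area can be taken. Suppose that only the outline of a floor and its free area are known. What is the best lower bound on the minimum mean square error (MMSE), and which obstructions attain it?

Bounds of the Ziv–Zakai family [2], [3] and those based on Poincaré inequalities [4], [5] are evaluated for a specified prior. The best general answer known to us comes from the maximum entropy bound [6], and equals $2\rho\sigma^2$ on a large floor with free fraction $\rho$. Concentrating a signal near a lattice is a familiar way of making it easy to estimate; in Witsenhausen's control problem it is optimal within constant factors [7].

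Exact optimality of the triangular lattice is known for other costs. These include packing and quantization [9], certain pair potentials [10], and a transport energy with variable masses [12]. Three-body potentials are treated in [11], and [13], [14] are recent preprints on universal optimality and planar crystallization. The MMSE couples arbitrarily many rooms at once, and their number, positions, areas and shapes are all unknown. We know of no earlier crystallization theorem for it.

Here the question is answered for isotropic Gaussian noise and all sufficiently small $\rho$. The resulting bound has three properties:

1. it applies to all measurable maps, without assumptions of periodicity or regularity;
2. on large floors it is attained at each fixed small $\rho$, and not only in the limit $\rho\to0$;
3. it identifies the structure of the maps that nearly attain it.

The proof borrows three ideas. Two-point risk inequalities restrict where an estimator can be very accurate, as in Brown and Low [8]. The area estimate adapts Fejes Tóth's proof of the disc packing theorem [9]. Weak long-range terms are charged to defects and strains, following Theil [10]. The new steps are an expansion of the MMSE over groups of rooms and its linearization in their positions and shapes jointly.

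Section II describes the model, and Section III states the results. Section IV compares them with known bounds, and Section V concludes. The proofs are in the Appendices.

*Notations:* $|\cdot|$ denotes Euclidean norm, area or cardinality. $\mathcal R^d$ is the set of points within distance $d$ of $\mathcal R$. $\mathcal N$ is the standard Gaussian density on $\mathbb R^2$. $\mathbb L$ is the triangular lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## II. Reference Scenario

### A. Map Modelling

A *map* is a bounded measurable set $\mathcal R\subset\mathbb R^2$ of area $A>0$. The position $\mathbf p$ is uniform on $\mathcal R$. As in [1], a map may be disconnected.

A *floor* is a convex body $\Omega$ with perimeter $P_\Omega$. A map $\mathcal R\subset\Omega$ has *free fraction* $\rho=A/|\Omega|$.

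### B. Observation Modelling

The observation is $\mathbf z=\mathbf p+\sigma\mathbf n$, with $\mathbf n$ standard Gaussian and independent of $\mathbf p$. This is the isotropic case of [1, eq. (2)]. Define

$$\operatorname{mmse}(\mathcal R)=\mathbb E\,|\mathbf p-\mathbb E\{\mathbf p\mid\mathbf z\}|^2,\qquad E^*(\Omega,\rho)=\inf_{\mathcal R\subset\Omega,\ A=\rho|\Omega|}\operatorname{mmse}(\mathcal R).$$

Thus $E^*$ is the largest lower bound that depends only on the floor, the free area and the noise level.

For a doubly periodic set, the free fraction is its density. Its MMSE is the lower limit of the MMSE of its intersection with $[-L,L]^2$ as $L\to\infty$.

## III. Performance Bound over All Maps

### A. The Bound and the Map That Attains It

**Theorem 1.** There is an absolute constant $\rho_0>0$ with the following property. For each $0<\rho\le\rho_0$ there are a spacing $d_\rho$ and a strictly convex room $\mathcal K_\rho$, invariant under rotation by $60^\circ$, such that

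$$\mathcal H_\rho=d_\rho\mathbb L+\mathcal K_\rho$$

has free fraction $\rho$, and its MMSE $H(\rho)$ at unit noise satisfies the following for every $\sigma>0$.

a) If $\theta\ge0$ and a map satisfies

$$\rho\,|\mathcal R^{\sigma d_\rho}|\le(1+\theta)A,\tag{1}$$

then $\operatorname{mmse}(\mathcal R)\ge(1-\theta)\,\sigma^2H(\rho)$.

b) If $\Omega$ is a floor with $\theta=\sigma d_\rho P_\Omega/|\Omega|\le1/4$, then

$$(1-2\theta)\,\sigma^2H(\rho)\le E^*(\Omega,\rho)\le(1+C\theta)\,\sigma^2H(\rho).\tag{2}$$

Two comments are in order.

1. The only error in (2) is a boundary effect. When the floor is dilated at fixed $\rho$ and $\sigma$, $E^*$ converges to the MMSE of $\sigma\mathcal H_\rho$.
2. Changing a map in $\Omega$ on a set of area $\delta$ changes $A\operatorname{mmse}(\mathcal R)$ by at most $\delta\operatorname{diam}(\Omega)^2$. The optimum can therefore be approached by connected maps with thin corridors, and by the rectangular maps of [1].

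### B. Stability and Uniqueness

**Theorem 2.** Let $\rho\le\rho_0$.

a) Suppose that a map satisfies (1) with $0\le\theta\le1$, and that $\operatorname{mmse}(\mathcal R)\le(1+\theta)\sigma^2H(\rho)$. Put $N_0=A/|\sigma\mathcal K_\rho|$. Then $\mathcal R$ differs by an area at most $C\sqrt\theta A$ from a union of congruent copies of $\sigma\mathcal K_\rho$ whose centres $\mathbf c_i$ are at least $0.9\,\sigma d_\rho$ apart. There is a graph on these centres in which all but $C\theta N_0$ vertices have degree six, and

$$\sum_{\text{edges }ij}\left(\frac{|\mathbf c_i-\mathbf c_j|}{\sigma d_\rho}-1\right)^2\le C\theta N_0.$$

b) Every doubly periodic set with free fraction $\rho$ and MMSE $\sigma^2H(\rho)$ equals $\sigma\mathcal H_\rho$, up to a rigid motion and a null set.

### C. Value of the Bound

Define

$$\Psi(\Lambda)=6\sqrt{\Lambda/\pi}\;e^{-\Lambda}\int_{-\infty}^{\infty}\frac{e^{-x^2/(4\Lambda)}}{\cosh x}\,dx.$$

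This is six times the MMSE of two equiprobable points at distance $\sqrt{8\Lambda}$ in unit noise.

**Theorem 3.** Let $\Lambda_\rho$ be the largest root of $-\Psi'(\Lambda)=2\sqrt3\rho/\pi$. As $\rho\to0$,

$$H(\rho)=\left[\frac{2\sqrt3}{\pi}\rho\Lambda_\rho+\Psi(\Lambda_\rho)\right](1+O(\rho^c)),\qquad d_\rho^2=8\Lambda_\rho+O(\rho^c).\tag{3}$$

The room $\mathcal K_\rho$ lies between two concentric discs whose radii have ratio $1+O(\rho^c)$. In particular,

$$H(\rho)=\frac{2\sqrt3}{\pi}\,\rho\left[\ln\frac1\rho+\frac12\ln\Big(3\pi^3\ln\frac1\rho\Big)+1+o(1)\right].\tag{4}$$

The first term in (3) is the variance of the position within a room. The second is the cost of confusing the room with one of its six neighbours.

## IV. Comparison with Known Bounds

**Maximum entropy bound.** In terms of differential entropies [6],

$$\operatorname{mmse}(\mathcal R)\ge\frac{e^{h(\mathbf p|\mathbf z)}}{\pi e}=2A\sigma^2e^{-h(\mathbf z)}.$$

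As the floor is dilated, $h(\mathbf z)\le\ln|\Omega|+o(1)$. This gives $E^*\ge2\rho\sigma^2(1-o(1))$.

**EZZB.** The horizontal component of [1, eq. (13)] is

$$Z_x=\frac1{2A}\int_0^\infty h\operatorname{erfc}\Big(\frac{h}{2\sqrt2\,\sigma}\Big)\,|\mathcal R\cap(\mathcal R-h\mathbf e_x)|\,dh.$$

Divide a rectangular floor into small congruent pixels, and free a random fraction $\rho$ of them. When $h$ exceeds the pixel width, the expected overlap is at most $\rho A$. Hence $\mathbb E\{Z_x+Z_y\}\le2\rho\sigma^2+o(1)$ as the pixels shrink. Minimizing this EZZB over maps therefore cannot give more than $2\rho\sigma^2$.

By (4), the true minimum exceeds $2\rho\sigma^2$ by a factor asymptotic to $(\sqrt3/\pi)\ln(1/\rho)$. This comparison concerns bounds for the whole class; for an individual map the EZZB may be larger than $\sigma^2H(\rho)$.

## V. Conclusion

For a large floor, isotropic Gaussian noise and a sufficiently small free fraction, the best area-based bound on localization error is the MMSE of a triangular lattice of nearly circular rooms. Improving it requires further information about the map. The threshold $\rho_0$ produced by the proof is very small, and the optimal maps at moderate free fractions remain undetermined.

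## Appendix A: Reduction to Separated Rooms

By scaling, take $\sigma=1$. A small absolute constant $\eta$ is fixed by Lemmas 3 and 4, and $\Lambda$ is then taken sufficiently large. The symbol $\varepsilon$ stands for $e^{-c\Lambda}$, where $c$ may decrease between occurrences.

The integral defining $\Psi$ is smooth in $1/\Lambda$ up to $0$, where it equals $\pi$. Hence

$$\Psi=6\sqrt{\pi\Lambda}\,e^{-\Lambda}\big(1+O(\tfrac1\Lambda)\big),\qquad\frac{\Psi'}{\Psi}=-1+O(\tfrac1\Lambda),\qquad\frac{\Psi''}{\Psi}=1+O(\tfrac1\Lambda).\tag{5}$$

Introduce the scales

$$D=\sqrt{8\Lambda},\quad a=\tfrac{\sqrt3}{2}D^2,\quad E=-\Lambda\Psi'(\Lambda),\quad r=\sqrt{2E},\quad w=\pi r^2.$$

They approximate the spacing, the cell area, and the variance, radius and area of a room. Put also

$$\kappa=\Psi(\Lambda)/E,\qquad\lambda=(2+\kappa)E,\qquad X(s)=\Psi(\Lambda s)/\Psi(\Lambda).$$

Then $\kappa\Lambda\to1$ and $\kappa X'(1)=-1$.

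For a compactly supported finite measure $\nu$, let $f_\nu=\nu*\mathcal N$, and let $\mathbf g_\nu$ be the posterior mean. The unnormalized MMSE is

$$M(\nu)=\int v_\nu(\mathbf z)\,d\mathbf z,\qquad v_\nu(\mathbf z)=\min_{\mathbf g}\int|\mathbf p-\mathbf g|^2\mathcal N(\mathbf z-\mathbf p)\,d\nu(\mathbf p).$$

Identifying a map with Lebesgue measure on it, $M(\mathcal R)=A\operatorname{mmse}(\mathcal R)$. The law of total variance gives

$$v_{\nu+\nu'}=v_\nu+v_{\nu'}+\frac{f_\nu f_{\nu'}}{f_\nu+f_{\nu'}}\,|\mathbf g_\nu-\mathbf g_{\nu'}|^2.\tag{6}$$

In particular, $M$ is monotone in $\nu$.

Consider two atoms of masses $t,t'$ at distance $h$, with likelihoods $\mathcal N_1,\mathcal N_2$. By (6), their unnormalized MMSE is

$$V(t,t',h)=h^2\int\frac{tt'\mathcal N_1\mathcal N_2}{t\mathcal N_1+t'\mathcal N_2}.$$

Write $\psi(h)=V(\frac12,\frac12,h)=\frac{h^2}{4}e^{-h^2/8}\,\mathbb E\operatorname{sech}(hn/2)$, with $n$ a standard Gaussian scalar. Then $6\psi(h)=\Psi(h^2/8)$. Averaging the integrand with its reflection in the bisector, and using convexity of $1/x$, yields

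$$V(t,t',h)\ge\frac{4tt'}{t+t'}\,\psi(h),\quad\text{with equality if }t=t'.\tag{7}$$

**Configurations.** Let $\mathcal B$ be the closed disc of radius 3 about the origin. For functions on $\mathcal B$, put

$$\langle h,u\rangle=\frac1\pi\int_{\mathcal B}hu,\qquad\|u\|=\langle1,|u|\rangle,\qquad\|u\|_*=\sup_{\|h\|_{C^2}\le1}\langle h,u\rangle.$$

A *configuration* is a finite family of *rooms* $(\mathbf c_i,\chi_i)$, with measurable profiles $\chi_i:\mathcal B\to[0,1]$, such that

$$t_i:=\langle1,\chi_i\rangle>0,\qquad\langle\mathbf x,\chi_i\rangle=0,\qquad s_{ij}:=|\mathbf c_i-\mathbf c_j|^2/D^2\ge1-\eta\quad(i\ne j).$$

Room $i$ carries the measure $\nu_i$ with density $\chi_i((\mathbf p-\mathbf c_i)/r)$. Its mass is $wt_i$, with $t_i\le9$. Its second moment about $\mathbf c_i$ is $wEJ_i$, where $J_i=\langle2|\mathbf x|^2,\chi_i\rangle$. Comparison with a disc of equal mass gives $J_i\ge t_i^2$.

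A pair is a *bond*, written $i\sim j$, if $s_{ij}\le1+\eta$. Let $b_i$ be the number of bonds at $i$, and let $N$ be the number of rooms. The *energy* is

$$\mathcal F=\frac{M(\sum_i\nu_i)}{wE}-(2+\kappa)\sum_it_i.$$

**Lemma 1.** Every map $\mathcal R$ has a subset $\mathcal G$ whose Lebesgue measure is the measure of a possibly empty configuration, and for which $M(\mathcal R)-\lambda A\ge wE\,\mathcal F$.

*Proof.* Let $\mathcal G$ consist of the positions in $\mathcal R$ at which $\mathbf g_{\mathcal R}$ has conditional mean square error below $\lambda$. Then

$$M(\mathcal R)\ge\lambda(A-|\mathcal G|)+M(\mathcal G).$$

If two points of $\mathcal G$ are at distance $h$, then $\psi(h)<\lambda\le3r^2/2$. Since $\operatorname{sech}x\ge e^{-x^2/2}$,

$$\psi(h)\ge\tfrac{h^2}{4}e^{-h^2/8}(1+h^2/4)^{-1/2}.$$

This is at least $h^2/6$ for $h\le1$, and at least $e^{-h^2/8}/5$ for $h\ge1$. So either $h<3r$, or $h^2/8\ge\Lambda-O(\ln\Lambda)\ge(1-\eta/2)\Lambda$.

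Thus $\mathcal G$ splits into finitely many well separated classes of diameter at most $3r$. Discard the null classes, and take the barycentres of the others as the centres $\mathbf c_i$. ∎

## Appendix B: Expansion of the MMSE over Groups of Rooms

For a nonempty set $S$ of rooms, define

$$W_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}M\Big(\sum_{l\in S'}\nu_l\Big).$$

Möbius inversion gives $M(\sum_i\nu_i)=\sum_SW_S$. We remove the leading terms by setting

$$wE\,P_S=\begin{cases}W_S-wEJ_i,&S=\{i\},\\ W_S-V(wt_i,wt_j,|\mathbf c_i-\mathbf c_j|),&S=\{i,j\}\text{ a bond},\\ W_S,&\text{otherwise.}\end{cases}$$

Each $P_S$ is invariant under rigid motions. Put $P=\sum_SP_S$ and $m_{ij}=2t_it_j/(t_i+t_j)$. By (7),

$$\mathcal F\ge\sum_i\Big[J_i-(2+\kappa)t_i+\frac\kappa6\sum_{j\sim i}m_{ij}X(s_{ij})\Big]+P,\tag{8}$$

with equality when all $t_i$ agree.

The *range* of $S$ is the least integer $k\ge1$ such that its centres have diameter at most $kD$. A set of range $k$ has at most $Ck^2$ members, and each room belongs to at most $2^{Ck^2}$ such sets. We repeatedly use the fact that $2^{Ck^2}(kD)^C\varepsilon^{k^2}$ is again bounded by an expression of the form $\varepsilon^{k^2}$.

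**Lemma 2.** If $S$ has range $k$, then $|P_S|\le\varepsilon^{k^2}$.

Consider also a segment of configurations $(\mathbf c_l+\tau\dot{\mathbf c}_l,\chi_l+\tau\dot\chi_l)_{l\in S}$ along which $t_l\ge1/2$ and the bonds do not change. Put $\upsilon=\max_l\max(|\dot{\mathbf c}_l|,\|\dot\chi_l\|_*)$. At a point of the segment where the range is $k$,

$$\frac{dP_S}{d\tau}=\sum_l\big(\mathbf a_l\cdot\dot{\mathbf c}_l+\langle\beta_l,\dot\chi_l\rangle\big),\qquad\Big|\frac{d^2P_S}{d\tau^2}\Big|\le\varepsilon^{k^2}\upsilon^2.$$

The coefficients depend only on that point, and $|\mathbf a_l|,\|\beta_l\|_{C^2}\le\varepsilon^{k^2}$.

*Proof.* Put $\boldsymbol\zeta_l=\mathbf z-\mathbf c_l$ and $\gamma_l(\mathbf x)=\exp(r\,\mathbf x\cdot\boldsymbol\zeta_l-r^2|\mathbf x|^2/2)$. Then

$$f_l=w\,\mathcal N(\boldsymbol\zeta_l)\langle\gamma_l,\chi_l\rangle,\qquad\mathbf g_l=\mathbf c_l+r\,\frac{\langle\mathbf x\gamma_l,\chi_l\rangle}{\langle\gamma_l,\chi_l\rangle}.\tag{9}$$

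First let $|S|\ge2$. For any $j\in S$, pair each subset not containing $j$ with its union with $\{j\}$. By (6), the integrand of $W_S$ equals

$$\sum_{\emptyset\ne S'\subset S\setminus\{j\}}\pm\frac{f_jf_{S'}}{f_j+f_{S'}}\,|\mathbf g_j-\mathbf g_{S'}|^2,\tag{10}$$

because the terms $v_j$ cancel. This identity holds for every $j$, so $j$ may be chosen after differentiating. Choose the centre farthest from $\mathbf z$.

Let $Y$ denote any bound of the form $C(1+|\boldsymbol\zeta_j|)^Ce^{Cr|\boldsymbol\zeta_j|}$. The diameter of the centres is at most $2|\boldsymbol\zeta_j|$, so $|\mathbf g_j-\mathbf g_{S'}|\le Y$.

In (9), temporarily let $r$ vary between $0$ and its actual value, with $w$ fixed. The functions $\gamma_l^{\pm1}$, and their derivatives of order at most three in $(\mathbf c_l,r)$, have $C^2(\mathcal B)$ norm at most $Y$. Consider a derivative of positive total order, of order $i\le2$ in $\tau$ and at most one in $r$. Applied to $\ln f_l$ or $\mathbf g_l$, it is bounded by $Y\upsilon^i$. The condition $t_l\ge1/2$ is needed only when $i>0$.

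By the chain rule, the same bounds hold for the derivatives of $\ln f_{S'}$, of $\mathbf g_j-\mathbf g_{S'}$, and of the logarithm of the fraction in (10). That fraction is at most $f_j$. Hence (10) and these derivatives of it are bounded by

$$2^{|S|}\upsilon^i\,wY\mathcal N(\boldsymbol\zeta_j)\le C\,2^{|S|}\upsilon^i\,w\,e^{-(1-\eta/2)|\boldsymbol\zeta_j|^2/2}.$$

Let the smallest disc containing the centres have centre $\mathbf o$ and radius $R_S$. Since $\mathbf o$ is a convex combination of centres on its boundary, $|\boldsymbol\zeta_j|^2\ge|\mathbf z-\mathbf o|^2+R_S^2$. Integration therefore bounds $W_S$ and its derivatives by

$$C\,2^{|S|}\upsilon^i\,w\,e^{-(1-\eta/2)R_S^2/2}.\tag{11}$$

The first derivative in $\chi_l$ is an integral of combinations of $\langle\gamma_l,\dot\chi_l\rangle$ and $\langle\mathbf x\gamma_l,\dot\chi_l\rangle$. The same estimate thus bounds the $C^2$ norm of the function representing it. We now use $1/E\le e^\Lambda$ and distinguish three cases.

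*Sets with $|S|\ge2$ other than bonds.* Here $R_S^2/2\ge(1+\eta)\Lambda$. For pairs this follows from the definition of a bond. For $|S|\ge3$, two centres are within $\sqrt3R_S$ of each other, so $R_S^2/2\ge\frac43(1-\eta)\Lambda$. Since $(1-\eta/2)(1+\eta)>1$, dividing (11) by $wE$ gives at most $C2^{|S|}\upsilon^ie^{-cR_S^2}$. This suffices because $R_S\ge kD/6$.

*Bonds.* At $r=0$, $W_S$ equals the subtracted term $V$. The bound on the $r$-derivative then gives $Cr\upsilon^ie^{3\eta\Lambda/2}$ for $P_S$ and its derivatives. This suffices because $r\le e^{-\Lambda/3}$.

*Single rooms.* Since $\langle\mathbf x,\chi_l\rangle=0$,

$$P_{\{l\}}=-2\int\mathcal N(\boldsymbol\zeta_l)\,\frac{|\langle\mathbf x(\gamma_l-1),\chi_l\rangle|^2}{\langle\gamma_l,\chi_l\rangle}\,d\mathbf z.$$

As $\|\gamma_l-1\|_{C^2}\le rY$, all the required bounds hold with the factor $Cr^2$. ∎

## Appendix C: Inequalities for Area and Bonds

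Throughout this Appendix, $|s_0-1|,|t_0-1|\le\Lambda^{-2}$. Put $d=D\sqrt{s_0}$, and call $y_{ij}=s_{ij}-s_0$ the *strain* of a bond. Two rooms are *close* if $s_{ij}/s_0<4/3$.

**Lemma 3.** If $\eta$ is small enough, a room with at least one bond is close to at most six rooms. Moreover, the discs of radius $d/\sqrt3$ about the centres cover an area of at least $aU$, where

$$U=\sum_i\Big[s_0+\frac16\sum_{j\sim i}(y_{ij}-2y_{ij}^2)+\frac\eta{12}(6-b_i)\Big].\tag{12}$$

*Proof.* Consider first the limiting case $\eta=0$, $s_0=1$. Two centres at normalized squared distances $s,s'\in[1,4/3]$ from $\mathbf c_i$ subtend an angle whose cosine is at most $(s+s'-1)/(2\sqrt{ss'})$. This expression increases in each variable. The angle therefore exceeds $51.3^\circ$, and it exceeds $52.6^\circ$ if $s\le6/5$.

Both $8\cdot51.3$ and $5\cdot51.3+2\cdot52.6$ exceed $360$. So a room close to more than six rooms is close to exactly seven, all with $s_{ij}/s_0>6/5$. The inequalities are strict and persist for small $\eta$. This proves the first claim.

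Let $K(s)=\int_s^{4/3}\sqrt{4/x-3}\,dx$ for $s\le4/3$, and $K(s)=0$ otherwise. Two of the discs overlap in area $as_0K(s_{ij}/s_0)/3$. Each disc has area $as_0(1+K(1))$, where $K(1)=2\pi/(3\sqrt3)-1>0.2$. By Bonferroni's inequality, their union has area at least

$$as_0\sum_i\Big[1+K(1)-\frac16\sum_{j\ne i}K(s_{ij}/s_0)\Big].$$

If $i$ is close to seven rooms, then $b_i=0$ and the subtracted term is at most $\frac76K(6/5)<0.1$. This gives its summand in (12).

Otherwise divide $K(1)$ into six equal shares, one for each close room and the rest unused. Since $K'(1)=-1$ and $K''(1)=2$, a bond satisfies

$$s_0[K(1)-K(s_{ij}/s_0)]\ge y_{ij}-2y_{ij}^2.$$

For each of the other $6-b_i$ shares, the corresponding quantity is at least $\eta/2$, since $K$ is nonincreasing. ∎

**Lemma 4.** Let $t,t'>0$ and $|s-1|\le\eta$. Put

$$y=s-s_0,\quad m=\frac{2tt'}{t+t'},\quad\bar t=\frac{t+t'}2,\quad q=\frac{(t-t_0)^2+(t'-t_0)^2}2.$$

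If $\eta$ is small enough and $\Lambda$ is large enough, then

$$B(t,t',s):=\kappa\big[mX(s)-\bar tX(s_0)-t_0X'(s_0)y\big]\ge4y^2-q/8.$$

*Proof.* Write

$$B=\kappa m\big[X(s)-X(s_0)-X'(s_0)y\big]-\kappa(\bar t-m)X(s_0)+\kappa(m-t_0)X'(s_0)y.$$

By (5), $X$ is convex on $[1-\eta,1+\eta]$, and $X''\ge\Lambda^2/20$ within distance $1/\Lambda$ of $s_0$. The first term is therefore at least

$$\frac m{50}\min(\Lambda y^2,|y|)\ge\frac{my^2}{100\eta}.$$

Next, $\bar t-m=(t-t')^2/(2(t+t'))\le5q$. Indeed, it is at most $2q$ when $t+t'\ge1$; otherwise it is at most $1/2$, while $q\ge1/10$. So the second term is at least $-q/32$.

Finally, $|m-t_0|\le\sqrt{2q}$ and $\kappa X'(s_0)\to-1$. So the third term is at least $-2\sqrt q\,|y|\ge-q/32-32y^2$. Altogether,

$$B\ge\frac{my^2}{100\eta}-32y^2-\frac q{16}.$$

If $m\ge1/2$, this proves the claim for small $\eta$. If $m<1/2$, then $q\ge1/10$, and the claim follows from $36y^2\le144\eta^2\le q/16$. ∎

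## Appendix D: Derivation of the Optimal Map

### 1) The best symmetric lattice

A *crystal* $(s,\chi)$ has centres $D\sqrt s\,\mathbb L$, with $|s-1|\le\eta$, and a common profile $\chi$ invariant under rotation by $60^\circ$. We allow $\chi=0$. By (8) and Lemma 2, the energy per room of its large square patches converges to

$$\ell(s,\chi)=J-(2+\kappa)t+\kappa tX(s)+P(s,\chi),\tag{13}$$

where $P(s,\chi)=\sum_{S\ni0}P_S/|S|=O(\varepsilon)$.

Give the profiles the weak-$*$ topology, in which they form a compact metrizable set. Each $P_S$ is continuous in $(\Lambda,s,\chi)$ by dominated convergence, and the series converges uniformly. Thus $\ell$ is jointly continuous, and

$$\mu=\max_{(s,\chi)}\big(-\ell(s,\chi)/s\big)$$

is attained. Fix a maximizer $(s_0,\chi_0)$, with mass $t_0$.

Since $\kappa X'(1)=-1$, Lemma 4 with reference values $(1,1)$ gives

$$\begin{aligned}\ell(s,\chi)+s&=(J-t^2)+(t-1)^2+\kappa\big[tX(s)-t-X'(1)(s-1)\big]+O(\varepsilon)\\&\ge\tfrac12(t-1)^2+4(s-1)^2-O(\varepsilon).\end{aligned}$$

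The left side is $O(\varepsilon)$ when $s=1$ and $\chi$ is the indicator of the unit disc. Hence

$$\mu,\ s_0,\ t_0=1+O(\varepsilon).\tag{14}$$

From now on, Appendix C is applied with these values of $s_0$ and $t_0$.

### 2) Distance from the lattice

Consider an arbitrary configuration. Let room $i$ have six bonds, and let $e$ be one of them, oriented away from $i$. List their directions $\vartheta_0<\dots<\vartheta_5<\vartheta_0+2\pi$, starting with that of $e$. Define

$$\vartheta_e=\frac16\sum_{l=0}^5\Big(\vartheta_l-\frac{l\pi}3\Big),\qquad u_e=\chi_i\circ\operatorname{Rot}(\vartheta_e)-\chi_0.$$

Passing to the next bond increases $\vartheta_e$ by exactly $\pi/3$. The six functions $u_e$ at $i$ are therefore rotations of one another by multiples of $60^\circ$. Let $u_i$ be any of them. If $b_i<6$, put $u_i=\chi_i-\chi_0$. Set

$$Q_i=\|u_i\|^2+\sum_{j\sim i}y_{ij}^2+(6-b_i),\qquad Q=\sum_iQ_i.$$

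Lemma 2 alone would leave an error $O(\varepsilon N)$ in the energy. Exact optimality requires an error proportional to $Q$, which the next lemma provides.

**Lemma 5.** There are numbers $P_0,\alpha$ and a function $\beta$, invariant under rotation by $60^\circ$, with $|P_0|+|\alpha|+\|\beta\|_{C^2}=O(\varepsilon)$, such that every configuration satisfies

$$P=\sum_i\Big[P_0+\frac\alpha6\sum_{j\sim i}y_{ij}+\langle\beta,u_i\rangle\Big]+O(\varepsilon Q).\tag{15}$$

*Proof.* For $k\ge1$, let $\xi_{i,k}^2$ be the sum of $Q_j$ over the centres within $20kD$ of $\mathbf c_i$. Call $i$ *$k$-regular* if $\xi_{i,k}\le(kD)^{-5}$. This condition becomes stronger as $k$ increases. Let $N_k$ be the number of rooms that are not $k$-regular. The separation of the centres gives

$$\sum_i\xi_{i,k}^2\le Ck^2Q,\qquad N_k\le(kD)^CQ.\tag{16}$$

*Step 1: local lattice coordinates.* Let $i$ be $k$-regular, and write $\xi=\xi_{i,k}$. Every room within $20kD$ has six bonds, with strains at most $\xi$ in modulus.

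At a room within $10kD$, the angles between consecutive bonds are at least $60^\circ-O(\eta)$, and hence equal $60^\circ+O(\eta)$. Consecutive neighbours are therefore close. Each has six bonds, so Lemma 3 forces them to be bonded to each other. The room is thus surrounded by six triangles of bonds. Their angles are smooth functions of the strains and equal $60^\circ+O(\xi)$.

Choose an oriented bond $e$ at $i$. Apply the orientation-preserving rigid motion that puts $\mathbf c_i$ at the origin and $e$ along the positive horizontal axis. For $\mathbf x\in\mathbb L$ with $|\mathbf x|\le5k$, take a shortest lattice path from $0$ to $\mathbf x$, and follow the path of bonds that makes the same turns. The directions deviate by $O(k\xi)$, so the endpoint is within $Ck^2D\xi<1$ of $d\mathbf x$.

By separation, only one centre is that near to $d\mathbf x$; call its room $\Phi_e(\mathbf x)$. The map $\Phi_e$ is injective, independent of the chosen paths, and consistent for different $k$. It preserves bonds and their cyclic order. Its image contains all centres within $3kD$, because $d\mathbb L$ has covering radius $d/\sqrt3$.

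For $|\mathbf x|\le k$, let $e_{\mathbf x}$ be the lattice bond from $\mathbf x$ to $\mathbf x+(1,0)$. Expand the lengths and angles along a fixed path to $\mathbf x$, and the angles at its endpoint. This shows that the displacement $\mathbf c_{\Phi_e(\mathbf x)}-d\mathbf x$ and the angle $\vartheta_{\Phi_e(e_{\mathbf x})}$ are linear forms in the strains $y_{\Phi_e(e')}$, up to $O((kD)^C\xi^2)$. Here $e'$ ranges over oriented lattice bonds within distance $5k$ of the origin. The coefficients are at most $(kD)^C$, and depend neither on $e$ nor on the configuration.

*Step 2: one pattern.* Let $T\subset\mathbb L$ be finite and contain $0$. Put $k=k(T)=\max(1,\lceil\operatorname{diam}T\rceil)$, and let $e$ start at a $k$-regular room. The room $\Phi_e(\mathbf x)$ has profile

$$\chi=(\chi_0+u)\circ\operatorname{Rot}(-\vartheta),\qquad u=u_{\Phi_e(e_{\mathbf x})},\quad\vartheta=\vartheta_{\Phi_e(e_{\mathbf x})}.$$

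Moving the rotation onto the test function shows that $\|\chi-\chi_0\|_*\le C(\|u\|+|\vartheta|)$. For $h\in C^2(\mathcal B)$, with angular derivative $\partial_\vartheta h$, it also gives

$$\langle h,\chi-\chi_0\rangle=\langle h,u\rangle+\vartheta\langle\partial_\vartheta h,\chi_0\rangle+O\big(\|h\|_{C^2}(\vartheta^2+|\vartheta|\,\|u\|)\big).$$

Join the pattern $T$ of the reference crystal to $\Phi_e(T)$ by a straight segment. Along it the masses exceed $1/2$, the bonds do not change, and the range is comparable to $k$. Lemma 2 and Taylor's formula yield

$$P_{\Phi_e(T)}=P_T^0+\sum_{e'}\big[\alpha_{T,e'}\,y_{\Phi_e(e')}+\langle\beta_{T,e'},u_{\Phi_e(e')}\rangle\big]+O(\varepsilon^{k^2}\xi^2).\tag{17}$$

The coefficients depend neither on $e$ nor on the configuration, and $|P_T^0|,|\alpha_{T,e'}|,\|\beta_{T,e'}\|_{C^2}\le\varepsilon^{k^2}$.

*Step 3: summation over positions.* For fixed $e'$, the bond $\Phi_e(e')$ is obtained from $e$ by a fixed sequence of two injective operations: reversal, and passage to the next bond anticlockwise at the same room. Hence $e\mapsto\Phi_e(e')$ is injective on the $6(N-N_k)$ bonds starting at $k$-regular rooms. Its image omits at most $6N_k$ of the oriented bonds starting at rooms with six bonds.

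All strains and all $\|u_e\|$ are bounded. Summing (17) and using (16), we obtain

$$\frac16\sum_eP_{\Phi_e(T)}=\sum_i\Big[P_T^0+\frac{\alpha_T}6\sum_{j\sim i}y_{ij}+\langle\beta_T,u_i\rangle\Big]+O(\varepsilon^{k^2}Q).\tag{18}$$

Here $\alpha_T=\sum_{e'}\alpha_{T,e'}$, and $\beta_T$ is the average of the six rotations of $\sum_{e'}\beta_{T,e'}$. Rooms with $b_i<6$ have been included on the right, at a cost $O(\varepsilon^{k^2})$ each.

*Step 4: summation over patterns.* Write $P=\sum_i\sum_{S\ni i}P_S/|S|$. Let $k_i$ be the largest $k$ for which $i$ is $k$-regular, or $0$ if there is none. It is finite because a finite configuration has a room with fewer than six bonds.

Divide (18) by $|T|$ and sum over $T$. On the left, each pair $(i,S)$ with $S=\Phi_e(T)$ and $k(T)\le k_i$ receives exactly its weight $1/|S|$. Every other $S\ni i$ has range at least $(k_i+1)/4$. By Lemma 2 and (16), these other pairs contribute at most

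$$\sum_{k\ge1}\varepsilon^{k^2}N_k=O(\varepsilon Q).$$

There are at most $2^{Ck^2}$ patterns with $k(T)=k$. Hence the coefficients on the right sum to $O(\varepsilon)$, and the errors sum to $O(\varepsilon Q)$. ∎

### 3) Shape of the rooms

Applying Lemma 5 to large patches of a crystal gives

$$P(s,\chi)=P_0+\alpha(s-s_0)+\langle\beta,\chi-\chi_0\rangle+O\big(\varepsilon[(s-s_0)^2+\|\chi-\chi_0\|^2]\big).$$

The function $\ell(s,\chi)+\mu s$ is nonnegative and vanishes at $(s_0,\chi_0)$. By (14), $s_0$ is interior to its interval. Therefore

$$J_0-(2+\kappa)t_0+\kappa t_0X(s_0)+P_0+\mu s_0=0,\qquad\kappa t_0X'(s_0)+\alpha+\mu=0.\tag{19}$$

Varying the profile along a segment gives $\langle\omega,\chi-\chi_0\rangle\ge0$ for every invariant profile $\chi$, where

$$\omega(\mathbf x)=2|\mathbf x|^2-(2+\kappa)+\kappa X(s_0)+\beta(\mathbf x).$$

The function $\omega$ is invariant under rotation by $60^\circ$, and equals $2|\mathbf x|^2-2+O(\varepsilon)$ in $C^2(\mathcal B)$. Its zero set is thus null. Choosing the indicator of $\{\omega<0\}$ as $\chi$ shows that $\chi_0$ equals this indicator almost everywhere. The set $\{\omega<0\}$ is strictly convex and lies between discs of radii $1\pm O(\varepsilon)$.

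Integration along rays shows that $\{|\omega|\le\tau\}$ has area at most $2\pi\tau$ for every $\tau>0$. Hence for any profile $\chi$, invariant or not, $u=\chi-\chi_0$ satisfies

$$\langle\omega,u\rangle=\langle|\omega|,|u|\rangle\ge\int_0^\infty(\|u\|-2\tau)_+\,d\tau=\frac{\|u\|^2}4.\tag{20}$$

### 4) The energy inequality

**Lemma 6.** Every configuration satisfies $\mathcal F+\mu U\ge\eta Q/30$.

*Proof.* The quantities $J_i$ and $t_i$ are unchanged by rotations. The first identity in (19) therefore gives

$$J_i-(2+\kappa)t_i+P_0+\langle\beta,u_i\rangle+\mu s_0=\langle\omega,u_i\rangle-\kappa X(s_0)t_i.$$

Combine (8), (12) and (15). Assign one sixth of $-\kappa X(s_0)t_i$ to each bond at $i$, and average over the two ends of each bond. With the second identity in (19), this yields

$$\begin{aligned}\mathcal F+\mu U\ge\sum_i\Big\{\langle\omega,u_i\rangle&+\frac16\sum_{j\sim i}\big[B(t_i,t_j,s_{ij})-2\mu y_{ij}^2\big]\\&+(6-b_i)\Big(\frac{\mu\eta}{12}-\frac{\kappa X(s_0)t_i}6\Big)\Big\}-O(\varepsilon Q).\end{aligned}$$

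Now apply (20) and Lemma 4, using $|t_i-t_0|\le\|u_i\|$, $t_i\le9$ and $\kappa\to0$. The right side is at least

$$\sum_i\Big\{\frac{\|u_i\|^2}8+\frac16\sum_{j\sim i}y_{ij}^2+\frac\eta{24}(6-b_i)\Big\}-O(\varepsilon Q).$$

For large $\Lambda$, this is at least $\eta Q/30$. ∎

## Appendix E: Derivation of Theorems 1–3

**Every small free fraction occurs.** Suppose that $(s_1,\chi_1)$ also attains $\mu$. On its large patches,

$$\limsup\frac{\mathcal F+\mu U}N\le\ell(s_1,\chi_1)+\mu s_1=0,\qquad\frac QN\to\|\chi_1-\chi_0\|^2+6(s_1-s_0)^2.$$

By Lemma 6, the maximizer is unique. Compactness and the continuity of $\ell$ then imply that it depends continuously on $\Lambda$.

Its free fraction $\rho=wt_0/(as_0)$ is therefore continuous in $\Lambda$ and tends to zero. So it takes every sufficiently small positive value. Given $\rho$, choose such a $\Lambda$, and set $d_\rho=d$ and $\mathcal K_\rho=r\{\omega<0\}$.

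Put $\Gamma=\mu Es_0/t_0$. The identity $\ell(s_0,\chi_0)=-\mu s_0$ and (14) give

$$H(\rho)=\lambda-\Gamma=E\big(1+\kappa+O(\varepsilon)\big),\qquad H/2\le\Gamma\le H.\tag{21}$$

Rooms cut by the boundary of $[-L,L]^2$ do not affect this limit, because $M$ is monotone.

**Proof of Theorem 1.** For any map, Lemmas 1 and 6 and (21) give

$$M(\mathcal R)\ge HA-\Gamma(\rho aU-A)+\frac\eta{30}\,wEQ.\tag{22}$$

Each centre is within $3r$ of $\mathcal R$, so Lemma 3 gives $aU\le|\mathcal R^d|$. Part a) follows.

By Steiner's formula and the isoperimetric inequality,

$$|\Omega^d|=|\Omega|+dP_\Omega+\pi d^2\le(1+2\theta)|\Omega|.$$

Together with a), this proves the lower bound in b).

For the upper bound, keep the $N$ rooms of $\mathcal H_\rho$ whose hexagonal Voronoi cells lie in $\Omega$. The part of a convex body within distance $\delta$ of its boundary has area at most $\delta P_\Omega$. The retained cells therefore cover at least $(1-2\theta)|\Omega|$, and $O(\theta N)$ of the retained rooms have fewer than six bonds.

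Dilate all rooms equally about their centres until the total area is $\rho|\Omega|$. Their areas at most double, and $\|u_i\|=O(\theta)$. All strains vanish, $Q=O(\theta N)$, and equality holds in (8). Lemma 5 and (13) then show that the MMSE is at most $H+C\theta E$. ∎

**Proof of Theorem 2.** Under the assumptions of a), inequality (22) gives

$$Q\le C\theta N_0,\qquad(1-2\theta)N_0\le U/s_0\le(1+\theta)N_0.$$

By (12), $N/2\le U/s_0\le N+C\sqrt{NQ}$. Hence $(1-C\sqrt\theta)N_0\le N\le4N_0$.

The set $\mathcal G\subset\mathcal R$ of Lemma 1 differs from a union of $N$ rotated and translated copies of $\mathcal K_\rho$ by an area

$$w\sum_i\|u_i\|\le w\sqrt{NQ}\le C\sqrt\theta A.$$

The lower bound on $N$ then gives $|\mathcal R\setminus\mathcal G|\le C\sqrt\theta A$. Taking the bonds as edges, the remaining claims follow from the bound on $Q$.

For b), apply a) to a sequence of truncations along which the MMSE tends to $H$, so that $\theta\to0$. Fix $k$. By averaging over rooms, we can choose a room $i$ in each truncation such that both $\xi_{i,k}$ and the area of $\mathcal R\setminus\mathcal G$ within $kD$ of $\mathbf c_i$ tend to zero.

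By Step 1 of Lemma 5, on the disc of radius $kD$ about $\mathbf c_i$ the periodic set then differs from a rigid image of $\mathcal H_\rho$ by an area tending to zero. Translate by periods to keep $\mathbf c_i$ in a fixed compact cell. Letting $k\to\infty$ along a diagonal sequence, and extracting a convergent subsequence of the rigid motions, proves b). ∎

**Proof of Theorem 3.** By (14),

$$\frac{2\sqrt3}\pi\rho=\frac{2\sqrt3}\pi\cdot\frac wa\,(1+O(\varepsilon))=-\Psi'(\Lambda)(1+O(\varepsilon)).$$

It follows from (5) that $\Lambda=\Lambda_\rho+O(\varepsilon)$ and $\varepsilon=O(\rho^c)$. Since $E(1+\kappa)=-\Lambda\Psi'(\Lambda)+\Psi(\Lambda)$ and $d^2=8\Lambda s_0$, (3) follows from (21) and (14). The shape of the room was obtained in Appendix D.

Finally, (5) gives

$$\Lambda_\rho=\ln\frac1\rho+\frac12\ln(3\pi^3\Lambda_\rho)+O(1/\Lambda_\rho),\qquad\Psi(\Lambda_\rho)=\frac{2\sqrt3}\pi\rho\,\big(1+O(1/\Lambda_\rho)\big).$$

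Substituting these in (3) yields (4). ∎
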